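\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\be}{\bar\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\OPT}{OPT}

\begin{document}
\begin{frontmatter}
\title{Bi-Fidelity Low-Rank Approximation: A Near-Optimal Error Bound and Minimax Rates from the Gramian Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bi-fidelity low-rank approximation reconstructs $N$ expensive simulations from a few of them, using an interpolation rule learned from a cheap model. Hampton, Fairbanks, Narayan and Doostan bounded its error through a function that compares the Gramians of the two models. We derive a bound from the same information that is never larger and can be smaller by a factor of order $\sqrt N$. For every low-fidelity matrix and every interpolation rule, it is within a factor $\sqrt{\pi/2}<1.26$ of the worst error consistent with given upper bounds on that function. For finitely many such upper bounds it is given by a semidefinite program, and achieving a smaller factor is NP-hard. We then optimize the rule. For prescribed low-fidelity singular values and least favorable singular vectors, we determine the minimax error of deterministic algorithms, up to constant factors in the error and the sample size. Under an algebraic decay condition with exponent above $1/2$, a rule built from low-fidelity data alone has an error bound independent of $N$.
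\end{abstract}
\end{frontmatter}

\section{Introduction}

Uncertainty quantification and design studies call for the output of a simulation at many parameter values. An accurate, \emph{high-fidelity} solver can usually be run at only a few of them, whereas a cruder, \emph{low-fidelity} solver can be run at all of them. Co-kriging \cite{KO} and multi-level Monte Carlo \cite{Giles} are two established ways to combine such data.

We study the low-rank approach introduced in \cite{NGX,ZNX}. Place the outputs at $N$ parameter values in the columns of a high-fidelity matrix $H$ and a low-fidelity matrix $L$. One selects $r$ columns of $L$, together with a coefficient matrix $C$ that combines them into an approximation $\hat L$. Applying $C$ to the same $r$ columns of $H$ gives the bi-fidelity approximation $\hat H$. Hampton, Fairbanks, Narayan and Doostan \cite{HFND} introduced the Gramian discrepancy
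\[
\epsilon(\tau)=\lambda_{\max}(H^TH-\tau L^TL),\qquad \tau\ge0,
\]
and proved, as their Theorem 1, the spectral norm estimate
\begin{equation}\label{eq:old}
\|H-\hat H\|\le\min_{\tau,\;k\le\rank L}\Big[(1+\|C\|)\sqrt{\tau\sigma_{k+1}^2+\epsilon(\tau)}+\|L-\hat L\|\sqrt{\tau+\epsilon(\tau)\sigma_k^{-2}}\Big],
\end{equation}
where the $\sigma_k$ are the singular values of $L$. Their argument uses $\epsilon(\tau)\ge0$, which is automatic if $\rank L<N$. They also observed that the two terms may use different values of $\tau$. The a priori form of their estimate carries a factor $\sqrt{r(N-r)+1}$.

Estimate \eqref{eq:old} has been applied to particle-laden turbulence \cite{FJGID} and used in the analysis of reduced polynomial chaos expansions \cite{NHJD}. Other analyses assume more structure, such as a specific kinetic equation \cite{GJL} or an exact linear relation between the models \cite{CFZDD}. To our knowledge, \eqref{eq:old} and its two-parameter variant are the best available bounds in terms of $\epsilon$.

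Two other lines of work supply our tools. The first is optimization over intersections of ellipsoids. Foucart and Liao \cite{FL} solved the optimal recovery problem for two centered ellipsoids, and Foucart and Hengartner \cite{FH} applied this to a different multi-fidelity model. For many ellipsoids, semidefinite relaxation loses a logarithmic factor in general \cite{NRT}; see \cite{JN} for its use in linear recovery. Nesterov \cite{Nes} showed that the loss is at most $\pi/2$ when a positive semidefinite form is maximized under convex constraints on the squared variables. Bri\"et, Regev and Saket \cite{BRS} proved matching hardness on the cube.

The second line is sampling recovery. For a single known matrix, Boutsidis, Drineas and Magdon-Ismail \cite{BDM} select $2k$ columns with error $O(\sqrt{N/k})\,\sigma_{k+1}$. For one ellipsoid of functions, the worst possible sampling error is described by the upper bound of Dolbeault, Krieg and Ullrich \cite{DKU}, made constructive in \cite{CDKU}, and the lower bound of \cite{HKNV}. More general classes are treated in \cite{KU,DKU} by enclosing them in an ellipsoid, and multiscale examples in \cite{DKU} show sharpness for particular decay rates.

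\subsection{Contribution of This Work}

Each value of $\tau$ confines the rows of $H$ to an ellipsoid, and all these ellipsoids have the right singular vectors of $L$ as their axes. Estimate \eqref{eq:old} uses one of them, and its variant uses two. We combine all of them through a harmonic mean, with the following results.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives a bound that never exceeds \eqref{eq:old} or its variant. It is within $\sqrt{\pi/2}$ of the worst error consistent with $L$, the rule and the upper bounds on $\epsilon$. Its version for a single column equals the worst case exactly.
\item Theorem~\ref{thm:hard} shows that no polynomial-time bound achieves a smaller constant factor unless $\mathrm P=\mathrm{NP}$, even for rules produced by column-pivoted QR.
\item Theorem~\ref{thm:minimax} gives matching upper and lower bounds on the error attainable by deterministic algorithms, up to constant factors in the error and the sample size. It covers all singular values and all nonnegative discrepancy bounds. The lower bound is for least favorable singular vectors.
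\item Theorem~\ref{thm:universal} gives a rule with $2k$ columns, built from $L$ alone, whose a priori factor is $O(\sqrt{N/k})$. Under a decay condition, the dependence on $N$ disappears.
\end{enumerate}
The rounding argument in Theorem~\ref{thm:main} is Nesterov's, and the upper bounds in Theorems~\ref{thm:minimax} and~\ref{thm:universal} use the least squares technique of \cite{KU,DKU,CDKU}. What we add is the identification of the bi-fidelity worst case with a problem to which these tools apply, the hardness reduction, and a lower bound that matches for arbitrary spectra and discrepancy bounds.

Section~\ref{sec:method} fixes notation and states the results. Section~\ref{sec:examples} compares the old and new bounds on two explicit examples, and Section~\ref{sec:conc} concludes. The theorems are proved in \ref{sec:theory}.

\section{Method Detail}\label{sec:method}

Let $H\in\R^{M\times N}$ and $L\in\R^{m\times N}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. Fix an orthogonal matrix $V=[v_1,\dots,v_N]$ with
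\[
L^TL=V\diag(\sigma_1^2,\dots,\sigma_N^2)V^T,\qquad \sigma_1\ge\dots\ge\sigma_N\ge\sigma_{N+1}:=0 .
\]

\subsection{Interpolation Rules and Lifting}

A \emph{rule of size $r$}, where $1\le r<N$, is a pair $(S,C)$. Here $S\in\R^{N\times r}$ consists of $r$ distinct columns of the identity, and $C\in\R^{r\times N}$ satisfies $CS=I$. Every interpolative decomposition is of this form. We put
\[
\hat L=LSC,\qquad \hat H=HSC,\qquad W=I-SC,
\]
so that $L-\hat L=LW$ and $H-\hat H=HW$. If the selected indices come first, then $C=[\,I\ \ Z\,]$ and $W=\big[\begin{smallmatrix}0&-Z\\0&I\end{smallmatrix}\big]$. Hence
\begin{equation}\label{eq:W}
\|W\|=\sqrt{1+\|Z\|^2}=\|C\|.
\end{equation}

\subsection{Filtering the Low-Fidelity Data}

A \emph{profile} is a function $\be:\cT\to[0,\infty)$ on a nonempty set $\cT\subseteq[0,\infty)$. We call $H$ \emph{admissible} if $\epsilon(\tau)\le\be(\tau)$ on $\cT$, that is, if
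\[
H^TH\preceq K_\tau:=\tau L^TL+\be(\tau)I\qquad\text{for all }\tau\in\cT .
\]
The setting of \cite{HFND} is the \emph{exact profile}, $\be=\epsilon$ on $\{\tau\ge0:\epsilon(\tau)\ge0\}$. General profiles also allow finite grids and overestimates of $\epsilon$. Set
\[
\kappa_i(\tau)=\tau\sigma_i^2+\be(\tau),\qquad \phi_i=\inf_{\tau\in\cT}\sqrt{\kappa_i(\tau)} .
\]
In this notation, the two-parameter variant of \eqref{eq:old} is
\begin{equation}\label{eq:rho}
\rho=\min_{1\le k\le\rank L}\Big[(1+\|C\|)\,\phi_{k+1}+\|L-\hat L\|\,\frac{\phi_k}{\sigma_k}\Big].
\end{equation}
For the exact profile, $\rho$ is at most the right side of \eqref{eq:old}.

Throughout, $\nu$ denotes a finitely supported probability vector on $\cT$. Define the harmonic means and the \emph{filtered low-fidelity matrix}
\[
d_i(\nu)=\Big(\sum_{\tau:\,\nu_\tau>0}\frac{\nu_\tau}{\kappa_i(\tau)}\Big)^{-1},\qquad
L_\nu=\diag\big(\sqrt{d_1(\nu)},\dots,\sqrt{d_N(\nu)}\big)V^T .
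\]
We use the conventions $0/0=0$, $a/0=\infty$ for $a>0$, and $1/\infty=0$. Both $\kappa_i(\tau)$ and $d_i(\nu)$ are nonincreasing in $i$.

\subsection{The Error Bound and Its Optimality}

Our bound is the error that the rule makes on the filtered matrix. We compare it with the worst case over admissible matrices:
\[
B=\inf_\nu\|L_\nu W\|,\qquad \cE=\sup_{H\text{ admissible}}\|H-\hat H\| .
\]
By definition, $\cE$ is the smallest valid bound that depends only on $L$, the rule and the profile. It is the same for every $M\ge1$, by Lemma~\ref{lem:rows}.

\begin{thm}\label{thm:main}
The following hold for every $L$, every rule and every profile.
\begin{enumerate}
\item[(a)] If $H$ is admissible, then $(H-\hat H)^T(H-\hat H)\preceq(L_\nu W)^T(L_\nu W)$ for every $\nu$. In particular,
\[
\|H-\hat H\|\le B .
\]
\item[(b)] For all $1\le k\le\rank L$ and $\tau\in\cT$,
\[
B\le\|C\|\,\phi_{k+1}+\|L-\hat L\|\,\frac{\phi_k}{\sigma_k},\qquad
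B\le\sqrt{\tau\|L-\hat L\|^2+\be(\tau)\|C\|^2}.
\]
In particular, $B\le\rho$.
\item[(c)] $\cE\le B\le\sqrt{\pi/2}\;\cE$.
\item[(d)] For every $y\in\R^N$,
\[
\sup_{H\text{ admissible}}\|(H-\hat H)y\|=\inf_\nu\|L_\nu Wy\| .
\]
\end{enumerate}
\end{thm}

Part (a) bounds every singular value of the error, and therefore also its Frobenius norm. In part (d), a coordinate vector $y$ gives the exact worst case for one realization, and $y=(1,\dots,1)^T/N$ gives it for the sample mean.

When $\cT$ is finite and $\be>0$, we have $L_\nu^TL_\nu=(\sum_\tau\nu_\tau K_\tau^{-1})^{-1}$. Thus $\|L_\nu W\|^2\le b$ exactly when $WW^T\preceq b\sum_\tau\nu_\tau K_\tau^{-1}$, and
\begin{equation}\label{eq:sdp}
B^2=\min\Big\{\sum_{\tau\in\cT}t_\tau\ :\ t_\tau\ge0,\quad WW^T\preceq\sum_{\tau\in\cT}t_\tau K_\tau^{-1}\Big\}.
\end{equation}
This semidefinite program has one variable per grid point, and every feasible point gives a valid bound.

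\begin{thm}\label{thm:hard}
Let the input consist of a rational matrix $L$, a rational rule and a finite rational profile with $\be>0$. For each fixed $c>\sqrt{\pi/2}$, a number $b$ with $\cE\le b\le c\,\cE$ can be computed in polynomial time. For each fixed $1\le c<\sqrt{\pi/2}$ this task is NP-hard, even if the rule is the one produced by $r$ steps of column-pivoted QR on $L$.
\end{thm}

The hard instances have very large $\|C\|$, so better constants for well-conditioned rules are not excluded.

\begin{remark}
In \cite{HFND}, $\epsilon(\tau)$ is estimated from a few sampled columns. Such estimates can be inserted into \eqref{eq:sdp} without further high-fidelity runs. As with \eqref{eq:old}, the result is guaranteed only if the estimates are upper bounds on $\epsilon$. We prove nothing about that sampling step. See \cite{LPP} for obstructions to estimating errors from few columns.
\end{remark}

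\subsection{Choice of the Rule and Convergence Rates}

We now allow the columns and coefficients to be chosen. For $1\le k<N$, define
\[
\Lambda_k=\inf_\nu\Big(\sum_{i=k+1}^Nd_i(\nu)\Big)^{1/2},\qquad
\Psi_k=\min\Big\{\phi_1,\ \frac{\Lambda_k}{\sqrt k}\Big\}.
\]
These numbers depend only on the singular values of $L$ and the profile. An \emph{algorithm with $r$ samples} knows $L$ and the profile, reads at most $r$ columns of $H$, possibly adaptively, and returns an arbitrary matrix. Its error is measured in the spectral norm.

\begin{thm}\label{thm:minimax}
\begin{enumerate}
\item[(a)] For every $L$, every profile and every $k\ge1$ with $4k<N$, some rule of size $4k$ has
\[
B\le6\,\Psi_k .
\]
\item[(b)] For all $\sigma_1\ge\dots\ge\sigma_N\ge0$, there is an $L$ with these singular values that has the following property. For every profile, every $M\ge1$ and every $r\ge1$ with $4r<N$, each deterministic algorithm with $r$ samples has error at least
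\[
\Psi_{4r}/5
\]
on some admissible $H$. If $\cT$ is a single point and $M\ge N$, the same holds for the expected error of randomized algorithms.
\end{enumerate}
\end{thm}

For $\cT=\{\tau\}$ we have $\Lambda_k^2=\tau\sum_{i>k}\sigma_i^2+(N-k)\be(\tau)$. With one value of $\tau$ and $N\ge8r$, an error of order $\min\{\phi_1,\sqrt{N\be(\tau)/r}\}$ is therefore unavoidable in the worst case. Using many values of $\tau$ can remove this growth with $N$.

The rule in Theorem~\ref{thm:minimax}(a) depends on the profile. The next rule can be fixed before any high-fidelity information is available.

\begin{thm}\label{thm:universal}
For every $L$ and every $k\ge1$ with $2k<N$, there is a rule of size $2k$ such that, simultaneously for all profiles,
\[
B\le11\min\bigg\{\sqrt{\frac Nk}\;\phi_{k+1},\ \Big(\sum_{l\ge0:\ 2^lk<N}2^{l+1}(l+2)^2\,\phi_{2^lk+1}^2\Big)^{1/2}\bigg\}.
\]
In particular, if $\phi_i\le a\,i^{-\alpha}$ for $k<i\le N$ with $\alpha>1/2$, then $B\le c_\alpha a\,k^{-\alpha}$, where $c_\alpha$ depends only on $\alpha$.
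\end{thm}

\section{Examples}\label{sec:examples}

Both examples use the exact profile and are evaluated analytically. We compare $B$ with the stronger form \eqref{eq:rho} of the earlier bound. Note that $\phi_i\ge\|Hv_i\|$ for $i\le N$.

\subsection{Test Case 1: One Damped Mode}

Here both bounds are applied to the same pivoted QR rule. Let $N\ge4$, $\delta=N^{-1/2}$ and $v_1=(2,1,\dots,1)^T/\sqrt{N+3}$. Let $v_2,v_3$ be orthonormal, orthogonal to $v_1$, and zero in the first entry. Take
\[
H=\diag(1,\delta,\delta)[v_1,v_2,v_3]^T,\qquad L=\diag(1,\delta,\delta^2)[v_1,v_2,v_3]^T .
\]
The first column of $L$ has squared norm $4/(N+3)$, and the others have squared norm at most $1/(N+3)+1/N$. One step of pivoted QR therefore selects the first column and gives $C=(1,\frac12,\dots,\frac12)$. Then $v_1^TW=0$, $v_2^TW=v_2^T$ and $v_3^TW=v_3^T$, so $\|H-\hat H\|=\|L-\hat L\|=\delta$.

Since $\phi_2,\phi_3\ge\delta$ and $\|C\|\ge\sqrt N/2$, the bracket in \eqref{eq:rho} is at least $1/2$ for $k=1,2$ and at least $1$ for $k=3$.

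For the new bound, observe that $\epsilon(1)\le\delta^2$ and $\epsilon(N)=0$. Give weight $1-t$ to $\tau=1$ and weight $t\in(0,1)$ to $\tau=N$. Then $d_i=0$ for $i>3$, and $d_3\le d_2\le2\delta^2/(1-t)$. Letting $t\to0$ yields
\[
\|H-\hat H\|=\frac1{\sqrt N},\qquad B\le\sqrt{\frac2N},\qquad \rho\ge\frac12 .
\]

\subsection{Test Case 2: Algebraic Decay}

Here no choice of rule makes the earlier bound informative. Let $V$ be any orthogonal matrix with $v_1=(1,\dots,1)^T/\sqrt N$, and take
\[
H=\diag(i^{-1})V^T,\qquad L=\diag(i^{-2})V^T,\qquad N\ge(r+1)^5 .
\]
Then $\epsilon(\tau)=\max_i(\sigma_i-\tau\sigma_i^2)\le1/(4\tau)$. Choosing $\tau=1/(2\sigma_i)$ shows that $\phi_i=1/i$ for $i\le N$.

Consider any rule of size $r$, and put $\eta=\|L-\hat L\|\ge(r+1)^{-2}$. The first row of $L-\hat L$ gives $\sqrt{r/N}\,\|C\|\ge1-\eta$. For $k=N$, the bracket in \eqref{eq:rho} is at least $\eta N\ge1$. For $k<N$ it equals
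\[
\frac{1+\|C\|}{k+1}+\eta k\ \ge\ \sqrt{2(1+\|C\|)\eta}\ \ge\ 1 .
\]
The last step is immediate if $\eta\ge1/2$. Otherwise it follows from $2\|C\|\ge\sqrt{N/r}\ge(r+1)^2$.

Thus $\rho\ge1=\|H\|$ for every rule of size $r$. For even $r$, Theorem~\ref{thm:universal} gives a rule of size $r$ with $B\le c/r$, where $c$ is an absolute constant. This is the order of the best rank-$r$ approximation error of $H$, which is $1/(r+1)$.

\section{Conclusions}\label{sec:conc}

Given upper bounds on the Gramian discrepancy, the worst bi-fidelity error agrees, within a factor $\sqrt{\pi/2}$, with the interpolation error of an optimally filtered low-fidelity matrix. This improves the bound of \cite{HFND} without additional data, and the factor is the threshold for polynomial-time computation unless $\mathrm P=\mathrm{NP}$. The same filters describe the deterministic minimax rate for least favorable singular vectors. These optimality statements concern the information contained in $L$ and the profile. Bounds that also use the observed high-fidelity columns, or properties of the governing equations, may be smaller.

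\appendix
\section{Theoretical Exposition}\label{sec:theory}

\subsection{The Worst Case and Its Relaxation}

For a matrix $A$ with $N$ rows, put
\[
\beta(A)=\inf_\nu\|L_\nu A\|,\qquad \cE(A)=\sup_{H\text{ admissible}}\|HA\|,
\]
so that $B=\beta(W)$ and $\cE=\cE(W)$. Let
\[
\cR=\{h\in\R^N:\ hh^T\preceq K_\tau\ \ \forall\tau\in\cT\}
=\Big\{Vx:\ \sum_i\frac{x_i^2}{\kappa_i(\tau)}\le1\ \ \forall\tau\in\cT\Big\}.
\]
The two descriptions agree by the Cauchy--Schwarz inequality. The set $\cR$ is compact, convex and symmetric.

\begin{lem}\label{lem:rows}
For every $M\ge1$, we have $\cE(A)=\max_{h\in\cR}\|A^Th\|$. Every admissible $H$ satisfies $H^TH\preceq L_\nu^TL_\nu$ for all $\nu$.
\end{lem}

\begin{proof}
If $H$ is admissible and $u$ is a unit vector, then $h=H^Tu$ satisfies $hh^T\preceq H^TH$, so $h\in\cR$. Conversely, $uh^T$ is admissible for every $h\in\cR$. Since $\|HA\|=\max_u\|A^TH^Tu\|$, the first claim follows.

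Averaging the constraints on $h=Vx\in\cR$ with weights $\nu$ gives $\sum_ix_i^2/d_i(\nu)\le1$. Hence $|h^T\xi|\le\|L_\nu\xi\|$ for all $\xi$. Taking $h=H^Tu$ and maximizing over $u$ gives $\|H\xi\|\le\|L_\nu\xi\|$.
\end{proof}

Next, define
\[
\cX=\Big\{X\in\R^{N\times N}:\ X\succeq0,\ \ \sum_i\frac{X_{ii}}{\kappa_i(\tau)}\le1\ \ \forall\tau\in\cT\Big\}.
\]

\begin{lem}\label{lem:dual}
We have $\beta(A)=\max_{X\in\cX}\|X^{1/2}V^TA\|_F$. In particular, $\beta$ satisfies the triangle inequality.
\end{lem}

\begin{proof}
Write $J=V^TAA^TV$, $D_\nu=\diag(d_i(\nu))$ and $b=\max_{X\in\cX}\tr(JX)$. We must show that $\beta(A)^2=b$.

Every $X\in\cX$ satisfies $\sum_iX_{ii}/d_i(\nu)\le1$. It can therefore be written as $D_\nu^{1/2}YD_\nu^{1/2}$ with $Y\succeq0$ and $\tr Y\le1$. Hence $\tr(JX)\le\|L_\nu A\|^2$, and $b\le\beta(A)^2$.

For the converse, suppose first that $\cT$ is finite and $\be>0$. Any nonzero $X\succeq0$ belongs to $\cX$ after division by $\max_\nu\tr(D_\nu^{-1}X)$. Thus
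\[
\max_{X\succeq0,\ \tr X=1}\ \min_\nu\ \tr\big((J-bD_\nu^{-1})X\big)\le0 .
\]
The expression is affine in each of $X$ and $\nu$, and both range over compact convex sets. The minimax theorem gives a $\nu$ with $J\preceq bD_\nu^{-1}$, that is, $\|L_\nu A\|^2\le b$.

In general, for a finite nonempty $\mathcal F\subseteq\cT$ and $\eta>0$, let $\cX(\mathcal F,\eta)$ be the set associated with the profile $\be+\eta$ on $\mathcal F$. These compact sets are directed downward, and their intersection is $\cX$. Given $b'>b$, compactness yields one of them on which $\tr(JX)<b'$. The finite case gives a $\nu$ with $\|L_\nu A\|^2<b'$ for that modified profile. Removing $\eta$ cannot increase any $d_i(\nu)$, so $\beta(A)^2<b'$.
\end{proof}

The next proof is the rounding argument of Nesterov \cite{Nes}.

\begin{lem}\label{lem:round}
We have $\sqrt{2/\pi}\,\beta(A)\le\cE(A)\le\beta(A)$. If $A$ has one column, then $\cE(A)=\beta(A)$.
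\end{lem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:rows}. Let $X$ attain the maximum in Lemma~\ref{lem:dual}. Write $X=\Delta R\Delta$, where $\Delta=\diag(\sqrt{X_{ii}})$ and $R\succeq0$ has unit diagonal. For each sign vector $s$, the vector $h=V\Delta s$ belongs to $\cR$.

Let $s$ be the vector of signs of a centered Gaussian vector with covariance $R$. Then $\mathbb E\,s_is_j=\frac2\pi\arcsin R_{ij}$. The Taylor coefficients of $\arcsin t-t$ are nonnegative, so the Schur product theorem gives $\mathbb E\,ss^T\succeq\frac2\pi R$. Consequently
\[
\mathbb E\|A^Th\|^2\ge\tfrac2\pi\tr(JX)=\tfrac2\pi\beta(A)^2 .
\]
If $a=V^TA$ is a vector, choose $s$ with $s_ia_i=|a_i|$ instead. Then $(a^T\Delta s)^2=(\sum_i|a_i|\sqrt{X_{ii}})^2\ge a^TXa=\beta(A)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemma~\ref{lem:rows}. Parts (c) and (d) follow from Lemma~\ref{lem:round} with $A=W$ and $A=Wy$.

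For (b), a point mass $\nu$ gives $\beta(A)\le\|K_\tau^{1/2}A\|$. With $A=W$ and \eqref{eq:W}, this yields the second inequality. For the first, let $P_k$ be the orthogonal projector onto the span of $v_1,\dots,v_k$. For every $\xi$,
\[
\|K_\tau^{1/2}(I-P_k)\xi\|^2\le\kappa_{k+1}(\tau)\|\xi\|^2,\qquad
\|K_\tau^{1/2}P_k\xi\|^2\le\frac{\kappa_k(\tau)}{\sigma_k^2}\|L\xi\|^2 .
\]
The latter holds because $\kappa_i(\tau)/\sigma_i^2$ is nondecreasing for $i\le k$. Now apply $\beta(W)\le\beta((I-P_k)W)+\beta(P_kW)$, use \eqref{eq:W}, and optimize $\tau$ separately in each term.
\end{proof}

\subsection{The Computational Threshold}

For a positive semidefinite $n\times n$ matrix $A$, let $\OPT(A)=\max_{y\in\{\pm1\}^n}y^TAy$. We use \cite[Theorem 1.3]{BRS}: given such a rational $A$, it is NP-hard to approximate $\sqrt{\OPT(A)}$ within any constant factor smaller than $\sqrt{\pi/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
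The value of \eqref{eq:sdp} lies between $\min\be>0$ and $R_0=\|W\|_F^2\max_\tau\tr K_\tau$. We may restrict the variables to $[0,2R_0]$, and the whole cube $[R_0,2R_0]^{\cT}$ is feasible. The ellipsoid method \cite{GLS} therefore computes $B$ to any fixed relative accuracy in polynomial time. With Theorem~\ref{thm:main}(c), this proves the first claim.

For hardness, we arrange that the ellipsoids intersect approximately in a cube. Fix a rational $\delta\in(0,1/2]$, and let $A\succeq0$ be rational with $\tr A=1$, so that $\OPT(A)\ge1$. Rounding a Cholesky factor of $A+\frac{\delta}{2n}I$ gives, in polynomial time, an invertible rational $G$ with $A\preceq GG^T\preceq A+\frac\delta nI$. Then $\OPT(GG^T)$ is within a factor $1+\delta$ of $\OPT(A)$. Put $q=\delta/n$ and $\Gamma=\diag(q,q^2,\dots,q^n)$. Rescale $G$ by a known rational factor so that $\|\Gamma^{-1}G\|\le1/2$. Then also $\|\Gamma G\|\le1/2$.

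\emph{Construction.} Let $U$ be the $p\times p$ upper triangular matrix with $1$ on the diagonal and $-1/2$ everywhere above it. Let $u=U^{-1}e_p$, where $e_p$ is the last coordinate vector, and let $a=\|u\|^2\ge1$. Put
\[
r=np,\qquad T=I_n\otimes U,\qquad Z=(I_n\otimes u)\Gamma^{-1}G .
\]
Then $Z^TZ=aG^T\Gamma^{-2}G$. Back substitution gives $u_1=\frac12(3/2)^{p-2}$ for $p\ge2$, so a polynomially bounded $p$ ensures $I\preceq\delta Z^TZ$. Choose an integer $t\ge\|T^{-1}\|/\sqrt\delta$ of polynomial bit length, and let $D=t\diag(2^{r-1},\dots,2,1)$. Define
\[
L=\begin{bmatrix}DT&DTZ\\0&\Gamma G\end{bmatrix},\qquad
\tau_j=\frac{q^{-2j}}2,\qquad \be(\tau_j)=\frac{q^{2j}}{2a},\qquad j=1,\dots,n .
\]
All these data are rational and of polynomial size.

\emph{The pivots.} The entries of $TZ=(I_n\otimes e_p)\Gamma^{-1}G$ are at most $1/2$ in modulus. Suppose that pivoted QR has selected columns $1,\dots,i-1$, where $i\le r$. These span the first $i-1$ coordinate directions. Column $i$ has squared residual $D_{ii}^2\ge1$, whereas every later column has squared residual at most
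\[
\tfrac14D_{ii}^2+\sum_{l>i}D_{ll}^2+\tfrac14\le\tfrac56D_{ii}^2 .
\]
So the first $r$ columns are selected. We obtain $C=[\,I\ \ Z\,]$ and $W=[\,0\ \ Y\,]$ with $Y=\big[\begin{smallmatrix}-Z\\I\end{smallmatrix}\big]$.

Let $\Theta_j$ be the diagonal matrix with $i$th entry $(q^{2(i-j)}+q^{2(j-i)})/2$. From
\[
Y^TK_{\tau_j}Y=\tau_jG^T\Gamma^2G+\be(\tau_j)(I+Z^TZ)
\]
we obtain
\begin{equation}\label{eq:theta}
G^T\Theta_jG\preceq Y^TK_{\tau_j}Y\preceq(1+\delta)G^T\Theta_jG .
\end{equation}

\emph{Upper bound on $\cE$.} For $h\in\cR$, write $Y^Th=G^Ty$. By \eqref{eq:theta}, $yy^T\preceq(1+\delta)\Theta_j$ for every $j$. The $(j,j)$ entry gives $y_j^2\le1+\delta$. A convex function on a cube is maximized at a vertex, so $\cE^2\le(1+\delta)\OPT(GG^T)$.

\emph{Lower bound on $\cE$.} Let $y\in\{\pm1\}^n$. Then $y^T\Theta_j^{-1}y\le1+2nq^2\le1+\delta$, so $yy^T\preceq(1+\delta)\Theta_j$. Put $h=(0,G^Ty)\in\R^{r+n}$. Every $\xi\in\R^{r+n}$ can be written as $\xi=Yz+(w,0)$, and then
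\[
h^T\xi=y^TGz,\qquad L\xi=(DTw,\Gamma Gz),\qquad
\|Yz\|^2\le(1+\delta)\big(\|\xi\|^2+\delta^{-1}\|w\|^2\big).
\]
Our choices give $\be(\tau_j)\delta^{-1}\|w\|^2\le\tau_j\|DTw\|^2$. Together with \eqref{eq:theta}, this implies
\[
(h^T\xi)^2\le(1+\delta)\big(\tau_j\|\Gamma Gz\|^2+\be(\tau_j)\|Yz\|^2\big)\le(1+\delta)^2\,\xi^TK_{\tau_j}\xi .
\]
Hence $h/(1+\delta)\in\cR$. Since $Y^Th=G^Ty$, we get $\cE^2\ge(1+\delta)^{-2}\OPT(GG^T)$.

An approximation of $\cE$ within a factor $c$ thus approximates $\sqrt{\OPT(A)}$ within a factor $c(1+\delta)^2$. For $c<\sqrt{\pi/2}$ and small enough $\delta$, this is NP-hard.
\end{proof}

\subsection{Construction of the Rules}

We use the following finite case of \cite[Theorem 3]{CDKU}. Suppose that $V_1\in\R^{N\times n}$ has orthonormal columns, that $F$ has $N$ rows and linearly independent columns, and that $r\ge n$. Then there is a nonnegative diagonal matrix $\Omega$ with at most $r$ nonzero entries such that
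\begin{equation}\label{eq:sparse}
\sigma_{\min}(\Omega V_1)\ge1-\sqrt{n/r},\qquad \|\Omega F\|\le\|F\|+\|F\|_F/\sqrt r .
\end{equation}

\begin{lem}\label{lem:rule}
Let $n\ge1$ with $2n<N$, and split $V=[V_1,V_2]$ after $n$ columns. Given $f_{n+1},\dots,f_N\ge0$, put $F=V_2\diag(\sqrt{f_i})$ and $s^2=\max\{\max_if_i,\ \frac2n\sum_if_i\}$. There is a rule of size $2n$ with
\[
V_1^TW=0,\qquad \|F^TW\|\le5.3\,s .
\]
\end{lem}

\begin{proof}
Apply \eqref{eq:sparse} with $r=2n$ to the nonzero columns of $F$, or to any nonzero vector if $F=0$. This gives $\sigma_{\min}(\Omega V_1)\ge1-2^{-1/2}$ and $\|\Omega F\|\le3s/2$.

Let $\Pi=V_1(\Omega V_1)^+\Omega$ be the weighted least squares projector. Let $S$ select $2n$ indices that include the support of $\Omega$, and put
\[
P=SS^T,\qquad C^T=S+(I-P)\Pi S .
\]
Then $CS=I$. Since $\Pi P=\Pi$, we have $W^T=(I-P)(I-\Pi)$, and $\Pi V_1=V_1$ gives $W^TV_1=0$. The ranges of $F$ and $\Pi$ are orthogonal, so
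\[
\|W^TF\|^2\le\|F\|^2+\|\Pi F\|^2\le s^2+\frac{(3s/2)^2}{(1-2^{-1/2})^2}\le(5.3\,s)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Any rule with $C=S^T$ has $\|W\|=1$ and hence $B\le\phi_1$. It remains to find a rule with $B\le6\Lambda_k/\sqrt k$.

Fix $\nu$, and apply Lemma~\ref{lem:rule} with $n=2k$ and $f_i=d_i(\nu)$. Since the $d_i(\nu)$ are nonincreasing, $s^2\le\frac1k\sum_{i>k}d_i(\nu)$. Also $B\le\|L_\nu W\|=\|F^TW\|\le5.3\,s$. If $\Lambda_k>0$, it suffices to choose $\nu$ close enough to the infimum defining $\Lambda_k$. If $\Lambda_k=0$, any of these rules satisfies $B\le\|W\|\inf_{\nu'}d_{2k+1}(\nu')^{1/2}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
For $k<i\le N$, let
\[
\omega_i=\min\big\{(i/k)(1+\log(i/k))^2,\ N/k\big\}\ge1 .
\]
Apply Lemma~\ref{lem:rule} with $n=k$ and $f_i=1/\omega_i$. The resulting rule does not depend on the profile. Since
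\[
\sum_{i>k}f_i\le k\int_1^\infty\frac{dt}{t(1+\log t)^2}+k=2k,
\]
we have $s\le2$. Thus $V_1^TW=0$ and $V_2^TW=\diag(\sqrt{\omega_i})F^TW$, where $\|F^TW\|\le11$. Lemma~\ref{lem:dual} gives
\[
B^2\le121\max_{X\in\cX}\sum_{i>k}\omega_iX_{ii} .
\]
By the monotonicity of $\kappa_i$, every $X\in\cX$ satisfies $\sum_{i>j}X_{ii}\le\phi_{j+1}^2$ for all $j<N$. The first bound now follows from $\omega_i\le N/k$. The second follows from $\omega_i\le2^{l+1}(l+2)^2$ for $2^lk<i\le2^{l+1}k$. Finally, $\sum_l2^{l+1}(l+2)^22^{-2\alpha l}$ converges for $\alpha>1/2$.
\end{proof}

\subsection{The Lower Bound}

Let $2^p\le N<2^{p+1}$. For $0\le l\le p$, divide $\{1,\dots,2^p\}$ into $2^l$ consecutive blocks of equal size, called the blocks of level $l$. Let $v_1,\dots,v_{2^p}$ be the Haar basis on these indices, ordered from coarse to fine and extended by zero. Thus $v_1$ equals $2^{-p/2}$ on these indices, and the span of $v_1,\dots,v_{2^l}$ contains the indicator of every block of level $l$. Complete $V$ by coordinate vectors, and put $L=\diag(\sigma_i)V^T$.

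\begin{lem}\label{lem:fool}
For this $L$, any profile, any $r\ge1$ with $4r<N$, and any set $\mathcal J$ of at most $r$ indices, some $h\in\cR$ vanishes on $\mathcal J$ and satisfies $\|h\|\ge\Psi_{4r}/5$.
\end{lem}

\begin{proof}
We may assume that $\Psi:=\Psi_{4r}>0$. Apply the one-column case of Lemma~\ref{lem:round} to $A=\sum_{i>4r}v_i$. It gives a vector $x$ with $Vx\in\cR$ and $\sum_{i>4r}x_i=\Lambda_{4r}$. Set $x_i=0$ for $i>N$.

Choose $l_0$ with $2r\le2^{l_0}<4r$, and note that $l_0\le p$. Below, levels range over $l_0,\dots,p$. Put
\[
b_l=\Big(\sum_{2^l\le i<2^{l+1}}x_i^2\Big)^{1/2},\qquad \gamma=\sum_l\sqrt{2^l/r}\;b_l .
\]
By the Cauchy--Schwarz inequality, $\gamma\ge\Lambda_{4r}/\sqrt r\ge\Psi$.

Let $E_l$ be the union of the blocks of level $l$ that meet $\mathcal J$, and define
\[
\chi_l=2^{-p/2}\mathbf 1_{E_l},\qquad g=\sum_l\sqrt{2^l/r}\;b_l\,\chi_l .
\]
Since $|E_l|\le r2^{p-l}$, we have $\chi_l^T\chi_{l'}\le r2^{-\max(l,l')}$. Moreover, $\chi_l$ is orthogonal to $v_i$ for $i>2^l$. For every integer $j\ge0$, it follows that
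\[
\sum_{i>j}(v_i^Tg)^2
\le\Big\|\sum_{l:\,2^l>j}\sqrt{2^l/r}\;b_l\chi_l\Big\|^2
\le\sum_{l,l':\,2^l,2^{l'}>j}2^{-|l-l'|/2}b_lb_{l'}
\le6\sum_{l:\,2^l>j}b_l^2
\le6\sum_{i>j}x_i^2 .
\]
Here we used $\sum_{n\in\mathbb Z}2^{-|n|/2}=3+2\sqrt2<6$.

Fix $\tau\in\cT$. The indices with $\kappa_i(\tau)=0$ form a final segment on which $x_i$ vanishes, so $v_i^Tg$ vanishes there too. On the remaining indices, the weights $1/\kappa_i(\tau)$ are positive and nondecreasing. Summation by parts gives
\[
\sum_i\frac{(v_i^Tg)^2}{\kappa_i(\tau)}\le6\sum_i\frac{x_i^2}{\kappa_i(\tau)}\le6 .
\]
Hence $g/\sqrt6\in\cR$. Also $\Psi v_1\in\cR$, since $\Psi\le\phi_1$. Convexity, symmetry and $\Psi\le\gamma$ now show that
\[
h=\frac{\Psi}{1+\sqrt6}\Big(v_1-\frac g\gamma\Big)\in\cR .
\]
Every index of $\mathcal J$ up to $2^p$ belongs to all the $E_l$, so $g=\gamma v_1$ there. Both vectors vanish beyond $2^p$. Thus $h$ vanishes on $\mathcal J$. Finally, $g$ is supported on $E_{l_0}$, which contains at most half of the first $2^p$ indices. Therefore $\|h\|\ge\Psi/(\sqrt2(1+\sqrt6))\ge\Psi/5$.
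\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
Let $\mathcal J$ be the set of columns that a deterministic algorithm reads when $H=0$. Take $h$ from Lemma~\ref{lem:fool} and a unit vector $u\in\R^M$. The admissible matrices $\pm uh^T$ produce the same observations and hence the same output. They are at distance $2\|h\|$, so the error on one of them is at least $\|h\|$.

Now let $\cT=\{\tau\}$ and $M\ge N$, and assume that $\Psi_{4r}>0$. Take $H=QK_\tau^{1/2}$, where $Q$ is uniformly distributed among the $M\times N$ matrices with orthonormal columns. Every such $H$ is admissible. Fix the algorithm's internal randomness, and consider the event that it reads exactly the set $\mathcal J$.

The vector $h$ of Lemma~\ref{lem:fool} for this set has the form $K_\tau^{1/2}z$ with $0<\|z\|\le1$. Scaling $h$ up, we may assume that $\|z\|=1$. The map $Q\mapsto Q(I-2zz^T)$ preserves the distribution of $Q$ and changes $H$ by $-2Qzh^T$. It leaves the columns in $\mathcal J$ unchanged, so it preserves both the event and the output.

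The two errors paired by this map sum to at least $2\|h\|$. The mean error on the event is therefore at least $\Psi_{4r}/5$. Averaging over $\mathcal J$ and the internal randomness shows that some admissible $H$ has expected error at least $\Psi_{4r}/5$.
\end{proof}

\end{document}
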